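# Limit cycles and prescribed dynamics for the scales of an adaptive multiple-try Metropolis algorithm

Claude

*Autonomous unpublished manuscript*

The adaptive multiple-try Metropolis (aMTM) algorithm draws candidates from $K$ Gaussian random walks and tunes only the walk whose candidate is selected. We ask whether this competition settles. We consider independent candidates, weights proportional to the target, and $K$ scalar variances steered toward a given acceptance rate. In dimension one, this is aMTM with robust adaptive Metropolis updates. By choosing the target alone, we make the mean field of the adaptation approximate any smooth system in $\mathbb R^K$ whose first equation is $\dot z_1=z_2$, on a compact set and up to changes of coordinates and of time unit. This covers every smooth flow in dimension $K-1$, and the Lorenz system when $K=3$. For $K=2$ and variances kept in a compact interval, we obtain an open set of bounded, compactly supported targets on which the variances almost surely approach a limit cycle, from every initial condition. On these targets, the Gaussian central limit theorem holds for adaptation steps of order $n^{-\kappa}$, $1/2<\kappa<1$, but fails for some polynomial when $\kappa=1$. The targets are built for the purpose, and we give no bound on the time scale of these phenomena.

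*Keywords:* adaptive scaling, central limit theorem, limit cycle, mean field, multiple candidates, stochastic approximation.

*MSC 2020 subject classifications:* Primary 60J22; secondary 62L20, 65C05, 37C27, 60F05.

## 1. Introduction

Let $\pi$ be a density on $\mathbb R^d$, and suppose that an integral $\pi(f)$ is estimated by averaging $f$ along the output $(X_n)$ of a Markov chain Monte Carlo (MCMC) algorithm. Error bars for this estimate rest on a central limit theorem (CLT),

$$Z_N(f):=\frac1{\sqrt N}\sum_{n=1}^N\{f(X_n)-\pi(f)\}\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2).\tag{1.1}$$

An adaptive sampler draws $X_{n+1}$ from a transition $P_{\theta_n}$ whose parameter follows a recursion $\theta_{n+1}=\theta_n+\gamma_{n+1}H_{n+1}$. Under suitable mixing conditions, the estimate is consistent as soon as $\theta_n$ moves slowly. The usual proofs of (1.1) also need $\theta_n$ to converge. Whether it does is governed by the differential equation $\dot\theta=h(\theta)$, where the *mean field* $h$ is the stationary expectation of the increment $H$.

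The aMTM algorithm of Fontaine and Bédard (2022) adds adaptation to the multiple-try Metropolis sampler of Liu, Liang and Wong (2000). It maintains $K$ proposals, draws one candidate from each, selects one candidate, and updates the proposal that produced it. The proposals therefore compete: a change in one of them alters how often, and on which occasions, the others are updated. Fontaine and Bédard prove ergodicity on compact spaces without needing the proposals to converge, and they discuss the prospect of a CLT.

In this article, we ask whether the competition settles and, if it does not, what it can do. For the variant described in Section 2, we find that it can imitate any smooth dynamical system, given enough candidates.

**Related work** The CLTs of Andrieu and Moulines (2006) and Laitinen and Vihola (2024, Lemma 18) assume that the parameter converges, and the former obtain convergence from a Lyapunov function for $h$. Vihola (2012) studies the stable points of the single-candidate robust adaptive Metropolis (RAM) algorithm. Miasojedow, Moulines and Vihola (2013) prove the convergence of a ladder of temperatures tuned by acceptance rates. Yang et al. (2019) prove ergodicity for a component-wise adaptive multiple-try sampler. Counterexamples in adaptive MCMC commonly design the adaptation rule (Roberts and Rosenthal, 2007; Chimisov, Łatuszyński and Roberts, 2018), whereas our rule is given and only the target is chosen. Stochastic approximations are known to be attracted by stable cycles of their mean field (Benaïm and Hirsch, 1995). We know of no published adaptive MCMC algorithm for which such a cycle had been found.

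The idea of realizing arbitrary dynamics within a restricted model goes back to Sonnenschein (1973) for excess demand functions and to Smale (1976) for competing species. Andrade, Frongillo and Piliouras (2021) obtain such a result for learning in games.

**Principal contributions** Theorem 3.1 shows that every smooth vector field with a certain explicit sum of coordinates is a limit of rescaled aMTM mean fields, on any box where the $K$ variances are distinct. This holds in every dimension and for every target acceptance rate. Two candidates then suffice for cycles and three for the Lorenz system. Theorem 4.1 gives an open set of targets on which the two-candidate algorithm is almost surely asymptotically periodic, provided that the state and parameter spaces and the density are bounded. Theorem 4.2 determines the step exponents in $(1/2,1]$ for which (1.1) holds on these targets.

**Paper organization** Section 2 defines the sampler and its mean field. Section 3 describes the fields that can be realized. Section 4 turns to the stochastic algorithm and to limit theorems, and Section 5 discusses limitations. Appendix A contains the remaining proofs.

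## 2. Background

### 2.1. The aMTM sampler

Superscripts in parentheses index candidates. We write $e_1,\dots,e_K$ for the canonical basis of $\mathbb R^K$, $\mathbf 1$ for their sum, and $\varphi_t$ for the density of $\mathcal N(0,e^tI_d)$. The parameter $\theta=(\theta^{(1)},\dots,\theta^{(K)})$ collects the logarithms of the proposal variances. We fix a target acceptance rate $\alpha_*\in(0,1)$, a box $\Theta=[\theta_-,\theta_+]^K$ with $\theta_-<\theta_+$, and steps

$$\gamma_n=\gamma n^{-\kappa},\qquad \gamma\in(0,1],\quad \kappa\in(1/2,1],\qquad \Gamma_n=\gamma_1+\dots+\gamma_n .$$

**Algorithm 1** (aMTM with scalar variances). Start from $X_0\in\mathcal X=\{\pi>0\}$ and $\theta_0\in\Theta$. For $n\geqslant0$, do:

1. *Candidates.* Draw $U^{(j)},U_*^{(j)}\sim\varphi_{\theta_n^{(j)}}$, $j=1,\dots,K$, all independent, and set $Y^{(j)}=X_n+U^{(j)}$.
2. *Selection.* Choose $J=j$ with probability proportional to $\pi(Y^{(j)})$, or uniformly if all these weights vanish.
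3. *Shadow points.* Set $X_*^{(J)}=X_n$, and $X_*^{(j)}=Y^{(J)}+U_*^{(j)}$ for $j\ne J$.
4. *Acceptance.* Set $X_{n+1}=Y^{(J)}$ with probability $\alpha=\min\{1,\sum_j\pi(Y^{(j)})/\sum_j\pi(X_*^{(j)})\}$, and $X_{n+1}=X_n$ otherwise.
5. *Adaptation.* Let $\theta_{n+1}$ be the projection on $\Theta$ of $\theta_n+\ell(\gamma_{n+1}(\alpha-\alpha_*))\,e_J$.

Our results hold both for $\ell(u)=\log(1+u)$ and for $\ell(u)=u$. When $d=1$, the first choice is the RAM update of Fontaine and Bédard (2022). In any dimension, the second is the scale recursion that they take from Andrieu and Thoms (2008), with the covariance matrices held at $I_d$.

Let $P_\theta$ be the transition defined by steps 1–4. Under stationarity, an accepted move from $x$ to $y$ has density

$$\sum_{k=1}^K\varphi_{\theta^{(k)}}(y-x)\,\mathbb E\left[\frac{\pi(x)\pi(y)}{\max\big\{\pi(y)+\sum_{j\neq k}\pi(x+U^{(j)}),\ \pi(x)+\sum_{j\neq k}\pi(y+U_*^{(j)})\big\}}\right].\tag{2.1}$$

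This expression is symmetric in $(x,y)$, so $P_\theta$ is $\pi$-reversible.

### 2.2. The mean field

For $\theta\in\mathbb R^K$, consider one iteration started at $x$ with parameter $\theta$, and define

$$\psi^\pi_\theta(x)=\mathbb E[(\alpha-\alpha_*)e_J],\qquad h^\pi(\theta)=\int\psi_\theta^\pi(x)\,\pi(x)\,\mathrm dx ,$$

with $\psi^\pi_\theta=0$ outside $\mathcal X$. The field $h^\pi$ commutes with permutations of the coordinates. If $a^\pi(\theta)$ denotes the stationary acceptance rate, which is the integral of (2.1), then

$$\langle\mathbf 1,h^\pi(\theta)\rangle=a^\pi(\theta)-\alpha_* .\tag{2.2}$$

Open sets of densities are understood in total variation. We call a target *regular* if $\pi$ and $\mathcal X$ are both bounded. Every nonempty open set contains finite Gaussian mixtures together with their truncations to large cubes, and these truncations are regular.

## 3. Description of the dynamics

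### 3.1. Motivation

When $K=1$, the equation $\dot\theta=h^\pi(\theta)$ is scalar, so its bounded solutions converge. To see what changes with several candidates, consider three kinds of modes.

On a wide plateau, nearly every move is accepted and all variances grow. In a narrow mode, proposal $k$ succeeds at a rate proportional to $e^{-d\theta^{(k)}/2}$. On a sharp spike surrounded by a very low floor, nearly every move is rejected, and the selected proposal shrinks.

In the last case, it is the floor that decides which proposal is selected. The floor has almost no mass and may be given any shape. It ranks the candidates, as a utility function ranks alternatives in the theory of random choice (Block and Marschak, 1960). By placing many spikes far apart, each with its own floor, we can program the competition between the proposals.

### 3.2. General result

**Theorem 3.1.** *Let $d\geqslant1$, $K\geqslant2$ and $\alpha_*\in(0,1)$. Let $Q=I_1\times\dots\times I_K$ be a product of compact intervals of positive length, and let $V:Q\to\mathbb R^K$ be a smooth field such that*

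$$\langle\mathbf 1,V(\theta)\rangle=\lambda\sum_{k=1}^Ke^{-d\theta^{(k)}/2}-b\tag{3.1}$$

*for some $\lambda\geqslant0$ and $b\in\mathbb R$. Suppose that either*

*(a) the intervals $I_k$ are pairwise disjoint, or*

*(b) $K=2$, $I_1=I_2$, and $V$ commutes with the exchange of the two coordinates.*

*Then, for every integer $r\geqslant1$ and every $\varepsilon>0$, there exist $c>0$ and a nonempty open set $\mathcal U$ of densities on $\mathbb R^d$ such that*

$$\|c^{-1}h^\pi-V\|_{C^r(Q)}<\varepsilon,\qquad\pi\in\mathcal U.\tag{3.2}$$

For the proof, we fix $Q$ and $r$ and work with unnormalized densities $p$, setting $h^p=\|p\|_1h^{p/\|p\|_1}$ and $a^p=\|p\|_1a^{p/\|p\|_1}$. Let $\mathcal C$ be the closure in $C^r(Q)$ of

$$\{h^p:\ p\text{ integrable and everywhere positive}\}.$$

The following three propositions are proved in Section A.1. The first allows modes to be superposed.

**Proposition 3.1.** *The set $\mathcal C$ is a convex cone. For every $V\in\mathcal C$ and $\varepsilon>0$, there exist $c>0$ and a nonempty open set $\mathcal U$ satisfying (3.2).*

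The second describes the modes of Section 3.1. For a bounded, measurable and positive floor $g$, define the vector of selection probabilities

$$S^g(\theta)=\mathbb E\left[\frac{\sum_kg(U^{(k)})\,e_k}{\sum_kg(U^{(k)})}\right].$$

**Proposition 3.2.** *The cone $\mathcal C$ contains $\mathbf 1$, $-\mathbf 1$ and every field $-S^g$. Moreover, $\sum_ke^{-d\theta^{(k)}/2}$ is a limit in $C^r(Q)$ of functions $a^p$ with $p$ positive and integrable.*

The third is the main step. Let $\mathcal Z$ be the space of $C^r$ fields on $Q$ whose coordinates sum to zero. In case (b), we also require these fields to commute with the exchange of coordinates.

**Proposition 3.3.** *In cases (a) and (b), $\mathcal Z\subseteq\mathcal C$.*

*Proof of Theorem 3.1.* Let $p$ be positive and integrable. By (2.2), the field $K^{-1}(a^p-\alpha_*\|p\|_1)\mathbf 1-h^p$ lies in $\mathcal Z$, hence in $\mathcal C$. Adding $h^p$ and a multiple of $\mathbf 1$ shows that $a^p\mathbf 1\in\mathcal C$. By Proposition 3.2 and (3.1), it follows that $K^{-1}\langle\mathbf 1,V\rangle\mathbf 1\in\mathcal C$. The field $V$ differs from this one by an element of $\mathcal Z$. Thus $V\in\mathcal C$, and Proposition 3.1 concludes. □

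### 3.3. Prescribed systems

After a change of coordinates, condition (3.1) fixes only one equation.

**Corollary 3.1.** *Let $K\geqslant2$, let $W$ be a smooth field on $\mathbb R^K$ with first coordinate $W_1(z)=z_2$, and let $B\subset\mathbb R^K$ be compact. There exist a box $Q\subseteq\Theta$ and a diffeomorphism $\Psi$ from $Q$ onto a neighbourhood of $B$ such that $V=(D\Psi)^{-1}W\circ\Psi$ falls under case (a) of Theorem 3.1. In the coordinates $z=\Psi(\theta)$, the field $W$ is therefore a $C^r$ limit of rescaled mean fields on that neighbourhood, for every $r$.*

*Proof.* Take an interior point $\theta_\circ$ of $\Theta$ with distinct coordinates, and let

$$\Psi_0(\theta)=\Big(\sum_k\theta^{(k)},\ \sum_ke^{-d\theta^{(k)}/2},\ \theta^{(3)},\dots,\theta^{(K)}\Big).$$

Its Jacobian determinant is $\frac d2(e^{-d\theta^{(1)}/2}-e^{-d\theta^{(2)}/2})$. Hence $\Psi_0$ is a diffeomorphism on a small box $Q$ around $\theta_\circ$ whose sides are disjoint intervals. Put $\Psi=s(\Psi_0-\Psi_0(\theta_\circ))$, with $s$ so large that $B$ is interior to $\Psi(Q)$. The first row of the identity $D\Psi\,V=W\circ\Psi$ is (3.1) with $\lambda=1$. □

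**Arbitrary flows** Let $G$ be any smooth field on $\mathbb R^{K-1}$. The system $\dot u=G(u)+(v,0,\dots,0)$, $\dot v=-v$ carries the flow of $G$ on the attracting hyperplane $v=0$. It has the required form in the coordinates $z=(u_1,G_1(u)+v,u_2,\dots,u_{K-1})$.

**Two candidates** Every second-order scalar equation has the required form, including the van der Pol oscillator. Its hyperbolic cycle persists under small perturbations. Thus there is in general no Lyapunov function that decreases strictly away from the zeros of $h^\pi$.

**Three candidates** The first Lorenz equation is $\dot u_1=10(u_2-u_1)$, so the coordinates $(u_1,10(u_2-u_1),u_3)$ put the system in the required form. The Lorenz attractor persists under small smooth perturbations (Tucker, 2002; Araújo and Pacifico, 2010), and hence occurs in aMTM mean fields with $K=3$. The Poincaré–Bendixson theorem excludes such an attractor when $K=2$.

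## 4. Behaviour of the algorithm

### 4.1. Tracking

With small steps, the algorithm follows the prescribed flow on all time windows of a given length. The next result applies, for instance, to the Lorenz system and a trapping ellipsoid.

**Proposition 4.1.** *Let $Q\subseteq\Theta$ and $V$ be as in Theorem 3.1, and let $\Phi$ be the flow of a bounded Lipschitz extension of $V$. Let $B\subset\operatorname{int}Q$ be compact, with $\Phi_s(B)\subset\operatorname{int}B$ for all $s>0$. For all $T,\varepsilon>0$, there exist $c>0$ and a nonempty open set $\mathcal U$ with the following property. If $\pi\in\mathcal U$ is regular and $\theta_0\in B$, then, with probability tending to one as $\gamma\to0$, all the iterates lie in $Q$ and*

$$\|\theta_m-\Phi_{c(\Gamma_m-\Gamma_n)}(\theta_n)\|<\varepsilon\quad\text{for all } n\leqslant m\text{ such that }c(\Gamma_m-\Gamma_n)\leqslant T.$$

*Proof.* See Section A.2. □

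### 4.2. Non-convergence

With two candidates, case (b) of Theorem 3.1 controls the mean field on the whole of $\Theta$. This yields an almost sure statement that needs neither small steps nor a good initialization.

**Theorem 4.1.** *Let $K=2$, and fix $d$, $\alpha_*$ and $\Theta$. There is a nonempty open set $\mathcal U$ of densities such that, for each regular $\pi\in\mathcal U$, the equation $\dot\theta=h^\pi(\theta)$ has a non-constant periodic solution $\vartheta$ in $\operatorname{int}\Theta$ with the following property. For all $\gamma\in(0,1]$, $\kappa\in(1/2,1]$ and $(X_0,\theta_0)\in\mathcal X\times\Theta$, almost surely, the projection is active only finitely often and there is a random phase $\omega$ such that*

$$\theta_n-\vartheta(\Gamma_n+\omega)\longrightarrow0,\tag{4.1}$$

*after a possible exchange of the two labels. In particular, $\theta_n$ does not converge, and*

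$$\liminf_n a^\pi(\theta_n)<\alpha_*<\limsup_n a^\pi(\theta_n).$$

*Proof.* See Section A.3. □

### 4.3. Limit theorems

We remain in the setting of Theorem 4.1, and write $\tau$ for the period of $\vartheta$. For $f$ bounded on $\mathcal X$, let $\sigma_f^2(\theta)$ be the asymptotic variance of the homogeneous chain $P_\theta$. It is unchanged by an exchange of labels. Define

$$\varsigma_f(s)=\sigma_f^2(\vartheta(s)),\qquad v_f(s)=\int_0^1\varsigma_f(s+\gamma\log u)\,\mathrm du .$$

**Theorem 4.2.** *Under the conditions of Theorem 4.1, let $f$ be measurable and bounded on $\mathcal X$. The strong law of large numbers holds for $f$. Furthermore:*

*(i) If $\kappa<1$, then (1.1) holds with $\sigma^2=\tau^{-1}\int_0^\tau\varsigma_f(s)\,\mathrm ds$.*

*(ii) If $\kappa=1$, $s\in\mathbb R$ and $N_m=\min\{N:\Gamma_N\geqslant s+m\tau\}$, then $Z_{N_m}(f)$ converges in distribution to $v_f(s+\omega)^{1/2}Z$, where $Z$ is standard normal and independent of $\omega$.*

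*(iii) If $\kappa=1$, there is a polynomial $f$, depending only on $\pi$ and $\vartheta$, for which $Z_N(f)$ does not converge in distribution to any normal law.*

*Proof.* See Section A.3. □

## 5. Discussion

Updating only the selected proposal couples the $K$ adaptations through the shape of the target, including in regions of negligible mass. Theorem 3.1 shows that this coupling imposes very little structure on the dynamics. A convergence theorem for the adaptation must therefore assume more than smoothness, positivity and compactness, since Theorem 4.1 applies to truncated Gaussian mixtures. Consistency of the estimates is unaffected. For error bars, Theorem 4.2 gives a reason to prefer $\kappa<1$, because the variance is then averaged over many turns of the cycle.

Our targets come from successive limits, and we have no lower bound on $c$ or on the size of $\mathcal U$. The cycles may be extremely slow, and we do not claim that they occur for typical posteriors. We do not treat full covariance adaptation in dimension $d\geqslant2$, updates based on empirical covariances, importance weights or correlated candidates. We also do not know whether condition (3.1) can be removed.

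## Appendix A: Proofs

### A.1. Results on mean fields

For a bounded measurable function $G$ of the $2K$ increments $(U,U_*)$, let $\widehat G(\theta)$ be its expectation under the parameter $\theta$.

**Lemma A.1.** *The function $\widehat G$ is smooth. For every multi-index $m$, we have $|\partial^m\widehat G(\theta)|\leqslant C_m\widehat{|G|}(\theta+\mathbf 1)$, where $C_m$ depends only on $m$, $d$ and $K$.*

*Proof.* The derivative $\partial_t^i\varphi_t(u)$ equals $\varphi_t(u)$ times a polynomial in $e^{-t}\|u\|^2$. It is therefore bounded in absolute value by a constant multiple of $\varphi_{t+1}(u)$. Differentiate under the integral. □

Given the increments and the current state, the selection and acceptance probabilities do not depend on $\theta$. Hence the coordinates of $h^p$ are of the form $\widehat G$ with $|G|\leqslant\|p\|_1$. The same holds for $S^g$ with $|G|\leqslant1$, and for $a^p$ with $G\geqslant0$. By Lemma A.1 and the Arzelà–Ascoli theorem, pointwise convergence implies convergence in $C^r(Q)$ for each of the following:

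- fields $h^p$ with bounded masses $\|p\|_1$;
- fields $S^g$, and their limits;
- functions $a^p$ that are uniformly bounded on $Q+\mathbf 1$.

We use this without further comment.

*Proof of Proposition 3.1.* Let $p$ be positive and integrable, and let $p_n\geqslant0$ be integrable functions converging to $p$ in $L^1_{\rm loc}$. Every subsequence has a further subsequence that converges almost everywhere. When $x$ is drawn from $p/\|p\|_1$, each of the points $x$, $x+U^{(k)}$ and $x+U^{(k)}+U_*^{(j)}$ has a density. The selection and acceptance probabilities are bounded continuous functions of the values of the target at these points, when those values are positive. Dominated convergence gives

$$\int p\,\|\psi^{p_n}_\theta-\psi^p_\theta\|\,\mathrm dx\longrightarrow0,\tag{A.1}$$

where we use that $\psi$ does not depend on normalization.

Let $p'$ also be positive and integrable, and put $p_z=p+p'(\cdot-z)$. As $\|z\|\to\infty$, we have $p_z\to p$ and $p_z(\cdot+z)\to p'$ in $L^1_{\rm loc}$. By (A.1) and translation invariance, $h^{p_z}\to h^p+h^{p'}$. Since also $h^{sp}=sh^p$ for $s>0$, the closed set $\mathcal C$ is a convex cone.

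Finally, (A.1) shows that $\pi\mapsto h^\pi\in C^r(Q)$ is continuous in total variation at every positive density. Given $V\in\mathcal C$, choose a positive $p$ with $\|h^p-V\|_{C^r(Q)}<\varepsilon$. Take $c=1/\|p\|_1$, and let $\mathcal U$ be a small ball around $cp$. □

*Proof of Proposition 3.2.* **Plateau.** Let $p_L(x)=L^{-d}\varphi_0(x/L)$, and write $x=L\zeta$ with $\zeta\sim\varphi_0$. For fixed $\zeta$ and $u$, the ratio $p_L(x+u)/p_L(x)$ tends to one as $L\to\infty$. Thus $J$ becomes uniform, $\alpha\to1$, and $h^{p_L}\to(1-\alpha_*)\mathbf 1/K$.

**Spike.** Let

$$p_\delta(x)=\delta^{-d}\,\mathbb I\{x\in[0,\delta]^d\}+\delta^{d+1}g(x)e^{-\delta\|x\|}.$$

The second term has mass $O(\delta)$, so only starting points in the cube matter as $\delta\to0$. From such a point, all candidates miss the cube with probability $1-O(\delta^d)$. In that case $\alpha\leqslant K\delta^{2d+1}\sup g$, and the weights are proportional to $g(Y^{(j)})e^{-\delta\|Y^{(j)}\|}$. The law of $(Y^{(j)})_j$ tends to that of $(U^{(j)})_j$ in total variation, uniformly over the cube. Hence $h^{p_\delta}\to-\alpha_*S^g$. The choice $g\equiv1$ gives $-\mathbf 1\in\mathcal C$.

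**Narrow mode.** Let $p_\delta(x)=\delta^{-2d}\varphi_0(x/\delta)$, and substitute $(x,y)=(\delta\zeta,\delta\zeta')$ in the integral of (2.1). The powers of $\delta$ cancel, and the sums over $j\ne k$ tend to zero almost surely. The $k$-th integrand is bounded by, and converges to, the integrable function $\varphi_{\theta^{(k)}}(0)\min\{\varphi_0(\zeta),\varphi_0(\zeta')\}$. Therefore $a^{p_\delta}$ is bounded by, and converges to, a positive multiple of $\sum_ke^{-d\theta^{(k)}/2}$. It remains to multiply $p_\delta$ by a constant. □

To design floors, we define a multilinear map on $C^1[0,1]^K$ by

$$M(F_1,\dots,F_K)=\sum_{k=1}^Ke_k\int_0^1F_k'(u)\prod_{j\ne k}F_j(u)\,\mathrm du .$$

If the $F_j$ are the distribution functions of independent variables on $[0,1]$, the $k$-th coordinate is the probability that the $k$-th variable is the largest. For $\beta$ bounded on $\mathbb R^d$, write $\hat\beta(t)=\int\beta\varphi_t$.

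**Lemma A.2.** *Let $\eta_1,\dots,\eta_L\in C^1[0,1]$ vanish at $0$ and $1$, and let $\beta_1,\dots,\beta_L$ be bounded and continuous on $\mathbb R^d$. Put*

$$F_j(u)=u+\varepsilon\sum_{l=1}^L\hat\beta_l(\theta^{(j)})\,\eta_l(u).$$

*For all small $\varepsilon>0$, the field $\theta\mapsto K^{-1}\mathbf 1-M(F_1,\dots,F_K)$ belongs to $\mathcal C$.*

*Proof.* For small $\varepsilon$, the function $F(u|y)=u+\varepsilon\sum_l\beta_l(y)\eta_l(u)$ is a distribution function on $[0,1]$ with density at least $1/2$, for every $y$. Its inverse is jointly continuous in its two arguments. We imitate a draw from $F(\cdot|y)$ by a rapidly oscillating function,

$$u_m(y)=F^{-1}(\{my_1\}\,|\,y),$$

where braces denote the fractional part.

If $U$ has a density, the Riemann–Lebesgue lemma shows that $(U,\{mU_1\})$ converges in law to $U$ paired with an independent uniform variable. The independent variables $u_m(U^{(j)})$ therefore converge in law to variables with distribution functions $F_j$. Take $g=\exp(nu_m)$, and let $m\to\infty$ and then $n\to\infty$. The limiting variables have no ties, so $S^g\to M(F_1,\dots,F_K)$. Proposition 3.2 concludes. □

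*Proof of Proposition 3.3.* For a nonempty $A\subseteq\{1,\dots,K\}$, let $M_A$ denote $M$ with the function $u\mapsto u$ placed in every slot outside $A$. Placing it in all slots gives $K^{-1}\mathbf 1$. By multilinearity, Lemma A.2 states that

$$-\sum_{m=1}^K\varepsilon^mD_m\in\mathcal C,\qquad D_m(\theta)=\sum_{|A|=m}\ \sum_{(l_j)_{j\in A}}\ \prod_{j\in A}\hat\beta_{l_j}(\theta^{(j)})\;M_A\big((\eta_{l_j})_{j\in A}\big).\tag{A.2}$$

The functions $\hat\beta$ are dense in $C^r(I)$ for every compact interval $I$. Indeed, $\beta(y)=\cos(\sqrt{2n}\,y_1)$ gives $\hat\beta(t)=\exp(-ne^t)$. We thus obtain all polynomials in $\exp(-e^t)$, and Weierstrass' theorem applies.

**Case (a).** Let $E_A$ be the space of vectors whose coordinates sum to zero and whose coordinates outside $A$ are all equal. Each vector $M_A(\cdots)$ in (A.2) lies in $E_A$. Its coordinates outside $A$ coincide by symmetry, and the sum of all its coordinates is the integral of the derivative of a product that vanishes at $0$ and $1$.

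Conversely, these vectors span $E_A$. To see this, take $\eta_j(u)=u^{n_j}(1-u)$ with $n_j\geqslant1$ for $j\in A$. Set $n_j=1$ for $j\notin A$, and put $N=\sum_jn_j$ and $m=|A|$. Integration by parts gives $N\int_0^1u^{N-1}(1-u)^m\mathrm du=m\int_0^1u^N(1-u)^{m-1}\mathrm du$. Consequently, $M_A((\eta_j)_{j\in A})$ is a positive multiple of

$$(n_1,\dots,n_K)-\frac Nm\mathbf 1_A,\qquad\text{where }\mathbf 1_A=\sum_{j\in A}e_j .$$

The exponent vectors $\mathbf 1$ and $\mathbf 1+e_i$, $i\in A$, show that the span contains $\mathbf 1-(K/m)\mathbf 1_A$ and each $e_i-\mathbf 1_A/m$. These vectors span $E_A$.

Now let $\mathcal Z_0=\{0\}$, and let $\mathcal Z_m$ be the linear span of the fields

$$\prod_{j\in A}g_j(\theta^{(j)})\,v,\qquad1\leqslant|A|\leqslant m,\quad g_j\in C^r(I_j),\quad v\in E_A .$$

We prove by induction that $\mathcal Z_m\subseteq\mathcal C$. Suppose that $\mathcal Z_{m-1}\subseteq\mathcal C$. Since $D_1,\dots,D_{m-1}\in\mathcal Z_{m-1}$, we may cancel these terms in (A.2) without leaving $\mathcal C$. Dividing by $\varepsilon^m$ and letting $\varepsilon\to0$ gives $-D_m\in\mathcal C$. This holds for all $\beta_l$. By density, it remains true when the $\hat\beta_l$ are replaced by arbitrary $C^r$ functions on an interval containing all the $I_j$.

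Fix $A$ with $|A|=m$, and let $l$ range over $A$. As the intervals are disjoint, we may replace $\hat\beta_l$ by a function equal to $g_l$ on $I_l$ and to zero on the other intervals. A single term of $D_m$ then survives on $Q$, so

$$-\prod_{j\in A}g_j(\theta^{(j)})\,M_A\big((\eta_j)_{j\in A}\big)\in\mathcal C .$$

Changing the sign of one $g_j$ gives the opposite field. Because the vectors $M_A(\cdots)$ span $E_A$, we obtain $\mathcal Z_m\subseteq\mathcal C$. Finally, $\mathcal Z_K$ contains all polynomial fields with zero sum, and these are dense in $\mathcal Z$.

**Case (b).** Take $L=2$. Let $\eta_1\not\equiv0$ be smooth and compactly supported in $(0,1)$, with zero integral, and let $\eta_2=\eta_1'$. Both functions have zero integral, so $D_1=0$, while

$$D_2(\theta)=\Big(\int_0^1\eta_2^2\Big)\big[\hat\beta_1(\theta^{(1)})\hat\beta_2(\theta^{(2)})-\hat\beta_2(\theta^{(1)})\hat\beta_1(\theta^{(2)})\big](e_1-e_2).$$

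By (A.2) and density, $\mathcal C$ contains $q\,(e_1-e_2)$ for every antisymmetric polynomial $q$. These fields are dense in $\mathcal Z$. □

### A.2. Results on the adaptive chain

Here $\pi$ is regular, $h=h^\pi$, and $(\mathcal F_n)$ is the filtration of the algorithm. Constants do not depend on $\gamma$. We use the standard decomposition based on Poisson's equation (Andrieu and Moulines, 2006).

By (2.1), we have $P_\theta(x,\mathrm dy)\geqslant\varphi_{\theta^{(1)}}(y-x)\pi(y)\,\mathrm dy/(K\sup\pi)$. Hence there is $\delta_0>0$ such that

$$P_\theta(x,\cdot)\geqslant\delta_0\,\pi(\cdot),\qquad x\in\mathcal X,\ \theta\in\Theta.\tag{A.3}$$

By Lemma A.1, $P_\theta(x,\cdot)$ is Lipschitz in $\theta$ in total variation, uniformly in $x$.

Call a family of functions $G_\theta(x)$ *admissible* if it is bounded, and Lipschitz in $\theta$ uniformly in $x$. By Lemma A.1, $\psi_\theta$ is admissible. For any admissible $G$, the series $\check G_\theta=\sum_{i\geqslant0}(P_\theta^iG_\theta-\pi(G_\theta))$ is admissible and solves $\check G_\theta-P_\theta\check G_\theta=G_\theta-\pi(G_\theta)$ (Laitinen and Vihola, 2024, Theorem 3 and Lemma 8). Since $\|\theta_{n+1}-\theta_n\|=O(\gamma_{n+1})$, summation by parts gives

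$$\sum_{n<N}\big[G_{\theta_n}(X_n)-\pi(G_{\theta_n})\big]=\sum_{n<N}\big[\check G_{\theta_n}(X_{n+1})-P_{\theta_n}\check G_{\theta_n}(X_n)\big]+O(1+\Gamma_N).\tag{A.4}$$

The sum on the right is a martingale with bounded increments, and $\Gamma_N=o(\sqrt N)$. In particular, the left side is almost surely $o(N)$.

Let $\rho_{n+1}$ be the displacement caused by the projection in step 5, and define

$$\tilde\theta_n=\theta_n+\gamma_{n+1}\check\psi_{\theta_n}(X_n),\qquad\xi_{n+1}=(\alpha-\alpha_*)e_J-h(\theta_n)+\check\psi_{\theta_n}(X_{n+1})-\check\psi_{\theta_n}(X_n).$$

The $\xi_n$ are bounded martingale differences. Since $\ell(u)=u+O(u^2)$ and $h$ is Lipschitz,

$$\tilde\theta_{n+1}=\tilde\theta_n+\gamma_{n+1}\big(h(\tilde\theta_n)+\xi_{n+1}\big)+\rho_{n+1}+R_{n+1},\qquad\|R_n\|\leqslant C(\gamma_n^2+\gamma_n-\gamma_{n+1}).\tag{A.5}$$

The remainders are summable, and the martingale $\sum\gamma_n\xi_n$ is bounded in $L^2$. Martingale convergence and Doob's inequality show that

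$$\Delta_n=\sup_{n\leqslant i\leqslant j}\Big\|\theta_j-\theta_i-\sum_{l=i}^{j-1}\big(\gamma_{l+1}h(\theta_l)+\rho_{l+1}\big)\Big\|$$

satisfies

$$\Delta_n\to0\ \text{ almost surely},\qquad\mathbb E\Delta_0=O(\gamma).\tag{A.6}$$

*Proof of Proposition 4.1.* Use Theorem 3.1 to ensure that $\|c^{-1}h-V\|<\delta$ on $Q$, with $\delta$ chosen below. Suppose that $\theta_n,\dots,\theta_m\in\operatorname{int}Q$ and $c(\Gamma_m-\Gamma_n)\leqslant2T$. No projection occurs during these steps, and the discrete Gronwall inequality gives

$$\|\theta_m-\Phi_{c(\Gamma_m-\Gamma_n)}(\theta_n)\|\leqslant C'(\delta+\Delta_0+c\gamma),\tag{A.7}$$

where $C'$ depends only on $T$ and on the extension of $V$.

Choose $\varepsilon'<\varepsilon$ smaller than half the distance from $B$ to $\partial Q$, and smaller than the distance from the compact set $\bigcup_{T\leqslant s\leqslant2T}\Phi_s(B)$ to $\partial B$. Take $\delta=\varepsilon'/(2C')$. For small $\gamma$, every step is shorter than $\varepsilon'$ and $c\gamma\leqslant T$. By (A.6), the right side of (A.7) is at most $\varepsilon'$ with probability tending to one.

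On that event, suppose that $\theta_n\in B$. By induction on $m$, the iterates remain in $\operatorname{int}Q$ while $c(\Gamma_m-\Gamma_n)\leqslant2T$. They are back in $B$ at the first $m$ with $c(\Gamma_m-\Gamma_n)\geqslant T$. Repeating this argument keeps them in $\operatorname{int}Q$ forever, so (A.7) applies to all the required pairs. □

### A.3. Results on two candidates

#### A.3.1. A planar field

A point is *chain recurrent* in a compact forward-invariant region if it can be joined to itself, within the region, by arbitrarily long orbit segments separated by arbitrarily small jumps. Such points form a compact invariant set. Those in the basin of an attractor belong to the attractor (Conley, 1978; Benaïm, 1999, Section 5).

We need the following standard persistence property. Suppose that a field points strictly into a compact convex region, and that its chain recurrent set there consists of finitely many hyperbolic equilibria and cycles. Then the same holds for all $C^1$-close fields, with nearby orbits of the same types. Indeed, limits of chain recurrent points of converging fields are chain recurrent. Moreover, each hyperbolic orbit persists as the only invariant set in a fixed small neighbourhood.

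**Lemma A.3.** *Let $K=2$. There is a smooth field $V$ on $Q=\Theta$, satisfying (3.1) and (b), that points strictly into $\Theta$. Its chain recurrent set consists of five hyperbolic orbits: a saddle on the diagonal with unstable direction $e_1-e_2$, and one source and one attracting cycle on each side of the diagonal.*

*Proof.* Use the coordinates $t=\theta^{(1)}+\theta^{(2)}-\theta_--\theta_+$ and $w=\theta^{(1)}-\theta^{(2)}$. Then $\Theta=\{|t|+|w|\leqslant L\}$ with $L=\theta_+-\theta_-$. We start from

$$\dot t=A(t,w):=e^{-dt/4}\cosh(dw/4)-1,\qquad\dot w=C_0\,w\,(w_0^2-w^2).$$

The first equation has the form (3.1), and the system is symmetric under $w\mapsto-w$.

For $w\geqslant0$, pointing inward means $A+\dot w<0$ on the face $t=L-w$, and $A-\dot w>0$ on the face $t=w-L$. Suppose first that $w_0=0$. Both inequalities hold near $w=0$ for every $C_0>0$, because $A(L,0)<0<A(-L,0)$. They hold elsewhere once $C_0$ is large. Fix such a $C_0$, and then a small $w_0>0$ that preserves them.

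The origin is a saddle that attracts the line $w=0$. All other orbits converge to one of the two hyperbolic sinks $(t_0,\pm w_0)$, where $A(t_0,w_0)=0$. These sinks are interior to $\Theta$ for small $w_0$.

Since $\partial_wA>0$ at $(t_0,w_0)$, we may use $z=(t-t_0,A)$ as coordinates near this point. The system becomes

$$\dot z_1=z_2,\qquad\dot z_2=-q_1z_1-q_2z_2+O(\|z\|^2),\qquad q_1,q_2>0 .$$

Put $E(z)=q_1z_1^2+z_2^2$. Choose a smooth function $\mu$ vanishing on $[2,\infty)$, with $\mu>q_2$ on $[0,1)$, $\mu<q_2$ on $(1,\infty)$ and $\mu'(1)<0$. Add $\mu(E(z)/\delta^2)z_2$ to the second equation, and make the mirror modification near the other sink. This defines $V$ and leaves the equation for $t$ unchanged.

As $\delta\to0$, the system for $\zeta=z/\delta$ converges locally in $C^1$ to

$$\dot\zeta_1=\zeta_2,\qquad\dot\zeta_2=-q_1\zeta_1+(\mu(E(\zeta))-q_2)\zeta_2 ,$$

along which $\dot E=2(\mu(E)-q_2)\zeta_2^2$. Here the origin is a hyperbolic source. The ellipse $E=1$ is a cycle, and it is hyperbolic and attracting because the divergence on it equals $2\mu'(1)\zeta_2^2$. By LaSalle's principle, it attracts every point except the origin.

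Let $\mathcal N$ be a sublevel set of a strict quadratic Lyapunov function for the linear system obtained with $\mu=0$, large enough to contain $\{E\leqslant2\}$ in its interior. By persistence, for small $\delta$, the field $V$ points into $\delta\mathcal N$, and its chain recurrent set there is a source and an attracting cycle. Every orbit with $w>0$ enters $\delta\mathcal N$, so there are no other chain recurrent points with $w>0$. The case $w<0$ is symmetric. Finally, the points $(t,0)$ with $t\neq0$ are not chain recurrent, since their backward orbits leave $\Theta$. □

#### A.3.2. Convergence to a cycle

*Proof of Theorem 4.1.* By Theorem 3.1(b) and persistence, we can choose $\mathcal U$ so that, for $\pi\in\mathcal U$, the field $h=h^\pi$ points strictly into $\Theta$ and has five chain recurrent orbits of the types listed in Lemma A.3. Since $h$ commutes with the exchange of coordinates, its saddle lies on the diagonal and its cycles are mirror images. The eigenvectors at the saddle are $e_1\pm e_2$, and $e_1-e_2$ is the unstable one by continuity. Let $\vartheta$ parametrize one of the cycles.

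**Projections.** Choose $\delta\in(0,\theta_+-\theta_-)$ such that $h^{(k)}\leqslant-\delta$ in the layer $\{\theta\in\Theta:\theta^{(k)}\geqslant\theta_+-\delta\}$. By (A.6), both $\Delta_n$ and the step lengths are eventually smaller than $\delta/4$. During a later stay in the layer, from time $i$ to time $j$, projections can only decrease the $k$-th coordinate. Thus

$$\theta^{(k)}_j\leqslant\theta^{(k)}_i-\delta(\Gamma_j-\Gamma_i)+\delta/4 .$$

Every stay therefore ends. Each subsequent stay begins below $\theta_+-3\delta/4$ and remains below $\theta_+-\delta/2$. The lower faces are treated in the same way, so $\rho_n=0$ eventually.

**Limit set.** We use Benaïm (1999, Proposition 4.1 and Theorem 5.7). Consider a bounded sequence with increments $\gamma_{n+1}(h(\theta_n)+\nu_{n+1})$, where $h$ is Lipschitz, $\gamma_n\to0$ and $\Gamma_n\to\infty$. If $\sum\gamma_n\nu_n$ converges, then the limit set of the sequence is compact, connected, invariant, and chain recurrent for the restricted flow. By (A.6), these conditions hold almost surely. The limit set of $(\theta_n)$ is thus one of the five orbits.

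**Unstable equilibria.** We use the following case of Raimond and Tarrès (2023, Theorem 2.2.4). Let an adapted sequence satisfy

$$x_{n+1}-x_n=\gamma_{n+1}\big(h(x_n)+\xi_{n+1}+r_{n+1}\big),$$

with $h$ of class $C^2$, $\sum\gamma_n^2<\infty$, bounded martingale differences $\xi_n$, and adapted $r_n$ such that $\sum\|r_n\|^2<\infty$ almost surely. Let $x_*$ be a zero of $h$ at which $Dh$ has an eigenvalue with positive real part. Let $\xi_n^+$ be the component of $\xi_n$ in the corresponding unstable spectral subspace. If $\liminf\mathbb E[\|\xi_{n+1}^+\|^2|\mathcal F_n]>0$ almost surely, then $\mathbb P(x_n\to x_*)=0$.

We apply this to (A.5). The terms $r_n=(\rho_n+R_n)/\gamma_n$ are eventually $O(\gamma_n+1/n)$, hence square summable. For the noise condition, note that $\mathcal X$ is bounded, so both candidates fall outside $\mathcal X$ with conditional probability at least some $\delta_1>0$. In that case $X_{n+1}=X_n$, $J$ is uniform, and $\xi_{n+1}=-\alpha_*e_J-h(\theta_n)$. The two possible values of $\langle e_1-e_2,\xi_{n+1}\rangle$ differ by $2\alpha_*$, so

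$$\mathbb E\big[\langle e_1-e_2,\xi_{n+1}\rangle^2\,\big|\,\mathcal F_n\big]\geqslant\delta_1\alpha_*^2 .$$

This verifies the condition at the saddle and at both sources. The limit set is therefore almost surely one of the cycles. By symmetry, it is enough to work on the event that it is the orbit of $\vartheta$.

**Phase.** Near a hyperbolic attracting cycle of period $\tau$, there is a smooth map $\chi$ into $\mathbb R/\tau\mathbb Z$ with $\chi(\vartheta(s))=s$ and $\langle\nabla\chi,h\rangle=1$. Its level sets are the stable manifolds of the points of the cycle (Guckenheimer, 1975). Let $\mathcal O$ be a compact neighbourhood of the cycle within its domain. For large $n$, Taylor's formula and (A.5) give

$$\chi(\tilde\theta_{n+1})-\chi(\tilde\theta_n)=\gamma_{n+1}+\gamma_{n+1}\mathbb I\{\tilde\theta_n\in\mathcal O\}\langle\nabla\chi(\tilde\theta_n),\xi_{n+1}\rangle+O(\gamma_{n+1}^2+\|R_{n+1}\|).$$

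The middle terms are the increments of an $L^2$-bounded martingale, and the last terms are summable. Hence $\chi(\tilde\theta_n)-\Gamma_n$ converges modulo $\tau$ to some $\omega$. The distance from $\tilde\theta_n$ to the cycle tends to zero, and $\tilde\theta_n-\theta_n\to0$, so (4.1) follows.

**Acceptance rate.** By (2.2), $a^\pi(\vartheta(s))-\alpha_*$ is the derivative of the periodic function $\langle\mathbf 1,\vartheta(s)\rangle$. This function is not constant, since a cycle cannot lie in a line. Its derivative therefore takes both signs. As $\Gamma_n\to\infty$ and $\gamma_n\to0$, the last assertion follows from (4.1). □

#### A.3.3. Limit theorems

*Proof of Theorem 4.2.* Apply (A.4) to $G_\theta=f$. This gives the strong law. It also shows that $\sqrt N Z_N(f)$ differs by $o(\sqrt N)$ from a martingale with bounded increments. The conditional variances of these increments are $G_{\theta_n}(X_n)$, for the admissible family $G_\theta=P_\theta\check f_\theta^2-(P_\theta\check f_\theta)^2$, and $\pi(G_\theta)=\sigma_f^2(\theta)$. By (A.4) again and (4.1), their average is almost surely

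$$\frac1N\sum_{n<N}\varsigma_f(\Gamma_n+\omega)+o(1).\tag{A.8}$$

If (A.8) converges in probability to a random variable $\Lambda$ along a deterministic subsequence, then along that subsequence $Z_N(f)$ converges to the law with characteristic function $t\mapsto\mathbb E\exp(-t^2\Lambda/2)$ (Hall and Heyde, 1980, Corollary 3.1).

(i) When $\kappa<1$, the steps decrease to zero and $n\gamma_n\to\infty$. By Fejér's theorem, $(\Gamma_n)$ is then equidistributed modulo $\tau$ (Kuipers and Niederreiter, 1974, Chapter 1, Theorem 2.5). Thus (A.8) converges to the mean of the continuous periodic function $\varsigma_f$.

(ii) When $\kappa=1$, we have $\Gamma_{\lfloor uN\rfloor}-\Gamma_N\to\gamma\log u$ for $u\in(0,1)$, and $\Gamma_{N_m}\to s$ modulo $\tau$. By dominated convergence, (A.8) tends to $v_f(s+\omega)$ along $(N_m)$.

(iii) Choose $\theta$ and $\theta'$ on the cycle with $a^\pi(\theta)\neq a^\pi(\theta')$. The measures $\pi(\mathrm dx)P_\theta(x,\mathrm dy)$ and $\pi(\mathrm dx)P_{\theta'}(x,\mathrm dy)$ give different masses to the diagonal. Hence $P_\theta$ and $P_{\theta'}$ are distinct self-adjoint operators on the centred functions of $L^2(\pi)$. By (A.3), both have norm at most $1-\delta_0$ there. For centred $f$,

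$$\sigma_f^2(\theta)=2\langle f,(I-P_\theta)^{-1}f\rangle_\pi-\langle f,f\rangle_\pi .$$

By polarization, the continuous quadratic forms $f\mapsto\sigma_f^2(\theta)$ and $f\mapsto\sigma_f^2(\theta')$ differ. Polynomials are dense in $L^2(\pi)$ because $\mathcal X$ is bounded, so the two forms differ at some polynomial $f$. For this $f$, the function $\varsigma_f$ is not constant. Neither is $v_f$, because $v_f+\gamma v_f'=\varsigma_f$.

Suppose that $Z_N(f)$ converges to a normal law with variance $\sigma^2\geqslant0$. By (ii), this law is centred, and $\mathbb E\exp(-t^2v_f(s+\omega)/2)=\exp(-t^2\sigma^2/2)$ for all $s$ and $t$. Uniqueness of Laplace transforms gives $v_f(s+\omega)=\sigma^2$ almost surely, simultaneously for all rational $s$. Since $v_f$ is continuous, it is constant, which is a contradiction. □
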